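\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Phase Transition in the Connectivity Optimization of Markov Chains on Complete Graphs with Failing Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the complete graph with $N$ nodes, the sum of the Mean First Passage Times (MFPTs) is about $N^3$ for the best reversible Markov chain, which is the uniform one, and about $N^3/2$ for a Hamiltonian cycle. We study whether a gap remains when the chain is chosen before edges fail. The edges at one node are safe, every other edge fails independently with probability $q$, and each node renormalizes its surviving transition probabilities. For every $q<9/17$, we construct non-reversible chains whose expected MFPT sum is a constant factor below $N^3$. We then prove that there is an absolute constant $q_0<1$ such that, for $q\ge q_0$, every chain has expected MFPT sum at least $N^3-O(N^2)$, even if each node may react arbitrarily to the failures of its outgoing edges. In this regime, no optimization method improves on the uniform chain to leading order. For renormalized chains that put sufficiently small probability on each risky edge, the lower bound holds for all $q\ge 3/4$. The constant $q_0$ is not explicit, and the exact location of the transition remains open.
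\end{abstract}

\begin{IEEEkeywords}
Markov processes, Mean first passage times, Price of reversibility, Random graphs, Lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{andom} walks serve as search and patrol policies in communication, transportation, and surveillance networks. Their speed is commonly measured by mean first passage times (MFPTs). For reversible walks, the sum of the MFPTs and, at a prescribed stationary distribution, the Kemeny constant can be minimized by convex programming \cite{ghosh,patel}. Non-reversible walks are harder to optimize, but their commute times never exceed those of their additive symmetrizations \cite{doyle}.

Franssen, Zocca, and Heidergott \cite{fzh} call the resulting gap the \emph{price of reversibility}. On a Hamiltonian graph, they show that every reversible chain has MFPT sum at least $N(N-1)^2$, whereas the optimum is $(N^3-N^2)/2$ by a theorem of Borkar and Miclo \cite{borkar}. The price is thus at least $2-2/N$. They also introduce a \emph{random support} problem, in which edges fail after the chain has been chosen, and give a stochastic approximation algorithm for it. In this second setting, their evidence for the advantage of non-reversibility is numerical.

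In this paper, we ask how far that advantage extends to random supports. We work on the complete graph, which gives the designer the most freedom. For any fixed failure probability below one, the surviving graph is Hamiltonian with high probability \cite{angluin}, so a designer who sees all failures keeps the factor two. We show that a designer who must commit in advance faces a phase transition instead.

The closest related results concern one given chain or adversarial failures. Van Belle and Klimovsky \cite{vanbelle} express MFPTs through singular values and prove laws of large numbers for the simple random walk on directed random graphs. Abiad et al.\ \cite{abiad} bound the Kemeny constant of undirected graphs by compression and interlacing. Le et al.\ \cite{le} optimize passage time moments numerically, including after link failures. Foerster et al.\ \cite{foerster} study when local failover rules can tour a graph under worst-case failures. We know of no earlier lower bound for the unrestricted problem with independent failures on the complete graph that exceeds the Hamiltonian value $(N^3-N^2)/2$.

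Let $q$ be the failure probability of each edge that does not touch one designated safe node. We contribute the following.
\begin{itemize}
\item For $q<9/17$, we construct chains whose expected MFPT sum is at most $(1-\varepsilon)N^3$ for large $N$, with $\varepsilon>0$ independent of $N$ (Theorem~\ref{thm:sweep}). Non-reversibility can therefore pay even when most edges fail.
\item For $q\ge3/4$, we prove the lower bound $N^3-O(N^2)$ for chains that put sufficiently small probability on each risky edge (Theorem~\ref{thm:diffuse}). The chains of the first result can be taken from this class. Both results hold whether reciprocal edges fail independently or concurrently.
\item For independent failures and $q$ above an absolute constant $q_0<1$, we prove the same bound for all chains and all local redistribution rules (Theorem~\ref{thm:all}). This doubles the known lower bound and is asymptotically attained by the uniform chain.
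\end{itemize}

Section~\ref{sec:not} fixes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:sweep} gives the construction. Section~\ref{sec:det} develops deterministic MFPT inequalities, from which Section~\ref{sec:low} derives the lower bounds. Section~\ref{sec:con} lists open questions. The longer proofs are in the Appendix.

\section{Notation and preliminaries}\label{sec:not}
We consider the complete directed graph without self-loops on $V=\{0,\dots,N-1\}$. The model of \cite{fzh} requires the safe edges to be strongly connected. Accordingly, the edges to and from node $0$, the \emph{depot}, are safe, and all other edges are \emph{risky}. Let $\xi_{ij}\in\{0,1\}$ indicate that $(i,j)$ survives. A risky edge fails with probability $q\in(0,1)$, and we write $p=1-q$ and $\rho=q/p$. We use two failure models:
\begin{itemize}
\item[\textbf{(I)}] all $\xi_{ij}$ are independent;
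\item[\textbf{(C)}] $\xi_{ij}=\xi_{ji}$, and distinct unordered pairs are independent.
\end{itemize}
The failures are drawn once and stay fixed during the walk. A chain $P$ chosen in advance is realized as
\begin{equation}\label{eq:Q}
Q_{ij}=Q_{ij}(P,\xi)=\frac{P_{ij}\xi_{ij}}{\sum_l P_{il}\xi_{il}}.
\end{equation}
We call $P$ \emph{$\delta$-diffuse} if $P_{ij}\le\delta$ on every risky edge. More generally, a \emph{local rule} lets each node $i$ choose row $i$ of $Q$, supported on its surviving edges, as any function of $(\xi_{ij})_j$ and of independent private randomness.

Let $M_{ij}$ be the MFPT of $Q$ from $i$ to $j$, with $M_{jj}=0$. The objective is $\E S(Q)$, where
\[
S(Q)=\sum_{i\ne j}M_{ij}.
\]
We set $S=\infty$ if $Q$ is undefined or reducible. For irreducible $Q$ with stationary distribution $\pi$ and eigenvalues $\lambda$, we have
\begin{align}
M_{ij}+M_{ji}&=\big(\pi_j\,\Prob_j(\text{hit $i$ before returning to $j$})\big)^{-1}\quad(i\neq j),\label{eq:commute}\\
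\sum_{i<j}\pi_i\pi_j(M_{ij}+M_{ji})&=\sum_{\lambda\ne1}\frac1{1-\lambda};\label{eq:eigen}
\end{align}
see \cite[Ch.~2]{aldous} and \cite[Remark~2.5]{vanbelle}.

For a matrix $X$, we write $s_1(X)\ge s_2(X)\ge\cdots$ for its singular values, $\|X\|=s_1(X)$, and $\|X\|_F$ for its Frobenius norm. For a random variable, $\|\cdot\|_m$ is the $L^m$ norm. The all-ones vector is $\bar1$. Besides Hoeffding's inequality and the renewal theorem, we use four standard inequalities \cite{horn,blm,burk}.
\begin{itemize}
\item Weyl: $\sum_k|\lambda_k(X)|^3\le\sum_k s_k(X)^3$.
\item Mirsky: $\sum_k(s_k(X)-s_k(Y))^2\le\|X-Y\|_F^2$.
\item Efron--Stein: if $f$ is a function of independent variables and $f_u$ is any function that omits the $u$th, then $\Var f\le\sum_u\E(f-f_u)^2$.
\item Burkholder, combined with Minkowski: for martingale differences $X_i$ and $m\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_iX_i\Big\|_m^2\le\beta_m\sum_i\|X_i\|_m^2,
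\end{equation}
where $\beta_m$ depends only on $m$, and $\beta_2=1$.
\end{itemize}

\section{Markov chain connectivity under edge failures}\label{sec:main}
\subsection{The reversible benchmark}
Every reversible $Q$ satisfies $S(Q)\ge N(N-1)^2$ \cite{fzh}. The uniform chain attains this value asymptotically in spite of the failures. In model \textbf{(I)} without a depot, convergence in probability follows from \cite{vanbelle}. We need the expectation.

\begin{proposition}\label{prop:unif}
Fix $q\in(0,1)$ and let $P_{ij}=1/(N-1)$ for $i\ne j$. In both models, $\E S(Q(P,\xi))\le(1+o(1))N^3$.
\end{proposition}
\begin{proof}
Let $(X_t)$ be the walk started at $i\neq j$, and let $\tau$ be its hitting time of $j$. As there are no self-loops, at most one $t<\tau$ has $X_{t+2}=j$. Taking expectations gives $M_{ij}\min_{l\ne j}(Q^2)_{lj}\le1$.

By Hoeffding's inequality, with probability $1-o(N^{-1})$ the surviving risky edges give all non-depot nodes in- and out-degree $(p+o(1))N$ and join each ordered pair of distinct such nodes by $(p^2+o(1))N$ two-edge paths. Then $M_{ij}\le(1+o(1))N$ for $j\ne0$. In every realization, the safe edges give $M_{i0}\le N$ and $M_{ij}\le3N^2$. The exceptional event therefore contributes $o(N^3)$.
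\end{proof}

\subsection{The phase transition}
\begin{theorem}\label{thm:sweep}
Let $q<9/17$ and $\delta>0$. There is $\varepsilon>0$ such that, for all large $N$, some $\delta$-diffuse chain $P$ satisfies, in both models,
\[
\E S(Q(P,\xi))\le(1-\varepsilon)N^3.
\]
\end{theorem}

\begin{theorem}\label{thm:diffuse}
Let $3/4\le q<1$. There are $\delta_q>0$ and $C_q$ such that, for all $N$ and in both models, every $\delta_q$-diffuse chain $P$ satisfies
\[
\E S(Q(P,\xi))\ge N^3-C_qN^2.
\]
\end{theorem}

\begin{theorem}\label{thm:all}
There are absolute constants $q_0<1$ and $C_0$ such that, in model \textbf{(I)} with $q\ge q_0$ and for all $N$, every local rule satisfies
\[
\E S(Q)\ge N^3-C_0N^2.
\]
In particular, this holds for \eqref{eq:Q} with any chain $P$.
\end{theorem}

The lower bounds also hold under any further constraints, such as forbidden edges or a prescribed stationary distribution for $P$.

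\begin{corollary}
In model \textbf{(I)}, let $S_N^*(q)$ be the infimum of $\E S(Q)$ over local rules. There is $q_c\in[9/17,1)$ such that $\liminf_N S_N^*(q)/N^3<1$ for $q<q_c$, and $S_N^*(q)/N^3\to1$ for $q_c<q<1$.
\end{corollary}
\begin{proof}
A node can simulate additional failures, so $S_N^*$ is non-decreasing in $q$. Let $q_c$ be the supremum of the $q$ for which the lower limit is below $1$. Now apply Theorems~\ref{thm:sweep} and~\ref{thm:all} and Proposition~\ref{prop:unif}.
\end{proof}

\subsection{The price of reversibility}
For a class of chains $P$, define the price of reversibility as the infimum of $\E S(Q(P,\xi))$ over its reversible members, divided by the infimum over the whole class.

\begin{corollary}
In model \textbf{(C)}, the price of reversibility among $\delta$-diffuse chains has lower limit greater than $1$ if $q<9/17$, and tends to $1$ if $q\ge3/4$ and $\delta\le\delta_q$. In model \textbf{(I)} with $q\ge q_0$, the price among all chains tends to $1$.
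\end{corollary}
\begin{proof}
In model \textbf{(C)}, every irreducible realization of a reversible chain is reversible, so its value is at least $N(N-1)^2$. The uniform chain is reversible, and it is $\delta$-diffuse for large $N$. The claims follow from the three theorems and Proposition~\ref{prop:unif}.
\end{proof}

\section{Sweeping chains below the transition}\label{sec:sweep}
We let the walker sweep the nodes in increasing order, with steps of order $k$, and then return to the depot. For $k\ge2$, define a probability distribution and its tails by
\[
w_s\propto(k-s)_++s^{-4}\quad(s\ge1),\qquad t_n=\sum_{s\ge n}w_s.
\]
The \emph{sweeping chain} has the nonzero entries
\[
P_{0j}=\frac{w_j}{1-t_N}\quad(j\ge1),\qquad P_{ij}=w_{j-i}\quad(1\le i<j),\qquad P_{i0}=t_{N-i}\quad(i\ge1).
\]
All its realizations are irreducible. It uses each risky pair in one direction only, so the two failure models coincide.

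The design balances two effects. Not revisiting a node within a sweep saves a fraction of about $1/(2\sum sw_s)$ of the objective. The failures make the visit frequencies uneven, which costs about $\rho\sum w_s^2$. The triangular profile keeps the product $(\sum sw_s)(\sum w_s^2)$ small, close to $4/9$. The tail $s^{-4}$ protects against rare clusters of failures.

Given $\xi$, let $r_j$ be the probability that a sweep visits $j$, so that $r_0=1$.

\begin{lemma}\label{lem:lap}
Every realization satisfies $S(Q)\le N\big(\sum_jr_j\big)\sum_j\big(1/r_j-1/2\big)$.
\end{lemma}
\begin{proof}
Sweeps are i.i.d.\ with mean length $\ell=\sum_j r_j$, and $\pi_j=r_j/\ell$. Let $r_{ij}$ be the probability that a sweep visits both $i$ and $j$. For $i<j$, the probability in \eqref{eq:commute} is $r_i/(r_i+r_j-r_{ij})$. Hence
\[
M_{ij}+M_{ji}=\ell\Big(\frac1{r_i}+\frac1{r_j}-\frac{r_{ij}}{r_ir_j}\Big).
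\]
The sum of $1/r_j$ over the nodes of one sweep has mean $N$. Its second moment, $\sum_j1/r_j+2\sum_{i<j}r_{ij}/(r_ir_j)$, is thus at least $N^2$. Summing over $i<j$ gives $S\le\ell\,[(N-\frac12)\sum_j1/r_j-N^2/2]$.
\end{proof}

\begin{lemma}\label{lem:mom}
Fix $q$. There are constants $\mu=\mu(k)\sim k/3$ such that $y=\frac1N\sum_j(\mu r_j-1)^2/(\mu r_j)$ satisfies, as $k\to\infty$,
\[
\limsup_{N\to\infty}\E y\le\frac{4\rho}{3k}+o(k^{-1}),\qquad \limsup_{N\to\infty}\E y^2=O(k^{-2}).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
By Lemma~\ref{lem:lap}, $S/N^3$ is at most the product of $\frac1N\sum_j\mu r_j$ and $\frac1N\sum_j\frac1{\mu r_j}-\frac1{2\mu}$. These factors add up to $2+y-\frac1{2\mu}$, so $S/N^3\le(1+\frac y2-\frac1{4\mu})^2$. Lemma~\ref{lem:mom} gives
\[
\limsup_{N\to\infty}\frac{\E S}{N^3}\le1-\frac1k\Big(\frac32-\frac{4\rho}3\Big)+o(k^{-1}).
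\]
The bracket is positive exactly when $\rho<9/8$, that is, when $q<9/17$. Fix $k$ so large that the right-hand side is below $1$ and $\max_sw_s\le\delta$.
\end{proof}

\section{Imbalance and gain of a Markov chain}\label{sec:det}
We now identify the same two effects in an arbitrary irreducible chain $Q$. Let $d_j=N\pi_j$ and $D=\mathrm{diag}(d)$, and put
\[
\hat Q=D^{1/2}QD^{-1/2},\qquad L=D(I-Q),\qquad Z=D^{1/2}L^\dagger D^{1/2},
\]
where $L^\dagger$ is the pseudo-inverse. Jensen's inequality gives $\|\hat Q\|\le1$. Define the \emph{imbalance} and the \emph{gain} by
\[
\Lambda=\sum_j\frac{(d_j-1)^2}{d_j}=\sum_j\frac1{d_j}-N,\qquad \Gamma=\sum_j(1-Z_{jj})_+.
\]
The next lemma builds on the known expression of MFPTs through $L^\dagger$ \cite{boley,doyle}.

\begin{lemma}\label{lem:dec}
Let $N\ge100$. Then $x^\top Zx\ge0$ for all $x$, the matrix $(I-\hat Q)Z-I$ has rank one, $Z_{jj}\ge0.49$, and $S(Q)=N^2\sum_jZ_{jj}/d_j$. Consequently,
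\begin{equation}\label{eq:master}
\frac{S(Q)}{N^2}\ge N+\sum_j\chi(d_j)-1.19\,\Gamma,
\end{equation}
where $\chi(d)=(d-1)^2/d-0.51(1/d-1.19)_+$. Moreover, $\chi(d)\ge\theta(d-1)^2/d$ for an absolute constant $\theta>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

We need two bounds on the gain. The first has a small constant and suits diffuse chains.

\begin{lemma}\label{lem:cubic}
$\Gamma\le\frac12+\frac52\sum_ks_k(\hat Q)^3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cubic}.
\end{proof}

The second looks several steps ahead and allows exceptional nodes to be discarded.

\begin{lemma}\label{lem:avg}
Let $N\ge100$, let $T\ge1$ be an integer, and let $B\subseteq V$. Let $\hat Q_B$ be $\hat Q$ with the rows and columns in $B$ set to zero. Then
\[
\Gamma\le8T^2|B|+2T+\frac{16}T\Big\|\sum_{m=1}^T\hat Q_B^m\Big\|_F^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:avg}.
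\end{proof}

The imbalance, in turn, can be detected from the column sums $c_j=\sum_iQ_{ij}$.

\begin{lemma}\label{lem:col}
$\sum_j(\sqrt{c_j}-1)^2\le4\Lambda$. If $Q$ is random, then $\sum_{j:\E c_j\ge4}\E c_j\le16\,\E\Lambda$.
\end{lemma}
\begin{proof}
Since $d_j=\sum_id_iQ_{ij}$, Cauchy--Schwarz gives $\sqrt{c_jd_j}\ge\sum_i\sqrt{d_i}\,Q_{ij}$. Hence
\[
\sum_j(\sqrt{c_j}-\sqrt{d_j})^2\le\sum_j(1-\sqrt{d_j})^2\le\Lambda.
\]
The triangle inequality proves the first claim. For the second, $\E(\sqrt{c_j}-1)^2\ge\E c_j/2-1\ge\E c_j/4$ when $\E c_j\ge4$.
\end{proof}

\section{Lower bounds above the transition}\label{sec:low}
We may assume $N\ge100$, by enlarging $C_q$ and $C_0$, and $\E S<\infty$. Then $Q$ is almost surely irreducible, and $\E\Lambda<\infty$ by Lemma~\ref{lem:dec}.

\subsection{Diffuse chains}
Fix $q$, and let $P$ be $\delta$-diffuse. Let $\bar\sigma_i=\E\sum_lP_{il}\xi_{il}\ge p$. Put $K_{ij}=pP_{ij}/\bar\sigma_i$ on risky edges and $K_{ij}=0$ elsewhere, and let $\kappa=\|K\|_F^2$. We write $\mathrm{negl}$ for any quantity bounded in absolute value by $\epsilon(\delta)(\kappa+\E\Lambda)+C(\delta)$. Here the functions $\epsilon$ and $C$ depend only on $q$, and $\epsilon(\delta)\to0$ as $\delta\to0$.

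\begin{lemma}\label{lem:diff}
In both models, for sufficiently small $\delta$,
\[
\textup{(a)}\ \ \E\sum_j\chi(d_j)\ge\rho\kappa-\mathrm{negl},\qquad
\textup{(b)}\ \ \E\sum_ks_k(\hat Q)^3\le\kappa+\mathrm{negl}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:diff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffuse}]
Here $\rho\ge3$. Average (a) and the bound $\sum_j\chi(d_j)\ge\theta\Lambda$ with weights $0.995$ and $0.005$. By \eqref{eq:master}, Lemma~\ref{lem:cubic}, and (b),
\[
\E S/N^2-N\ge(2.985-2.975)\kappa+0.005\,\theta\,\E\Lambda-\mathrm{negl}.
\]
Choose $\delta_q$ so small that the first two terms absorb $\epsilon(\delta_q)(\kappa+\E\Lambda)$.
\end{proof}

\subsection{Arbitrary local rules}
In this subsection, $Q$ comes from a local rule in model \textbf{(I)} with $p\le1/2$. Thus its rows are independent, and $\Prob(Q_{ij}>0)\le p$ for $i,j\ne0$. Let $\nu=\E\sum_{i,j\ne0}Q_{ij}^2$. By Cauchy--Schwarz,
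\begin{equation}\label{eq:cs}
(\E Q_{ij})^2\le p\,\E Q_{ij}^2\qquad(i,j\ne0).
\end{equation}

\begin{lemma}\label{lem:nu}
$\nu\le872\,\E\Lambda$.
\end{lemma}
\begin{proof}
Fix $j\ne0$, and write $c=c_j$, $\bar c=\E c$, and $v=\Var\,c$. Since $c$ is a sum of independent variables in $[0,1]$, we have $v\le\bar c$ and $\E(c-\bar c)^4\le v+3v^2$.

We claim that $\E(\sqrt c-1)^2\ge v/109$. If $\bar c\ge4$, the left-hand side is at least $\bar c/4$. Otherwise,
\[
\E(c-1)^4\le8[9(\bar c-1)^2+13v]\le104\,\E(c-1)^2.
\]
Using $(\sqrt c+1)^2\le(c-1)^2+5$ and Cauchy--Schwarz,
\[
[\E(c-1)^2]^2\le\E(\sqrt c-1)^2\,\E[(c-1)^2(\sqrt c+1)^2]\le109\,\E(\sqrt c-1)^2\,\E(c-1)^2,
\]
which proves the claim. By \eqref{eq:cs}, $v\ge\frac12\sum_{i\ne0}\E Q_{ij}^2$. Sum over $j$ and apply Lemma~\ref{lem:col}.
\end{proof}

For $A\ge4$, we apply Lemma~\ref{lem:avg} with
\[
B=\{0\}\cup\{j:d_j\notin[1/A,A]\}\cup\{j:\E c_j>A\}.
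\]
Each node of the second set contributes at least $A/2$ to $\Lambda$. With Lemma~\ref{lem:col}, this gives $\E|B|\le1+18\,\E\Lambda/A$.

For a walk $\gamma$ and a matrix $X$, let $X(\gamma)$ be the product of the entries of $X$ along $\gamma$. Expanding the square,
\begin{equation}\label{eq:split}
\Big\|\sum_{m=1}^T\hat Q_B^m\Big\|_F^2\le\sum_{m=1}^Tn_m+\Xi.
\end{equation}
Here $n_m$ is the sum of $\hat Q(\gamma)^2$ over walks of length $m$ that avoid the depot. The term $\Xi$ is the sum of $\hat Q(\gamma)\hat Q(\gamma')$ over ordered pairs of distinct walks that avoid $B$, have lengths in $[1,T]$, and share their first node and their last node.

Both terms are small when $p$ is small. For $n_m$, the reason is that nearly deterministic routes merge. For $\Xi$, it is that two routes from one node rarely meet again.

\begin{lemma}\label{lem:same}
For every $\epsilon>0$, there are $T$ and $p_1>0$, depending only on $\epsilon$, such that $\frac1T\sum_{m=1}^T\E n_m\le\epsilon\,\E\Lambda$ whenever $p\le p_1$.
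\end{lemma}
\begin{proof}
See Appendix~\ref{app:same}.
\end{proof}

\begin{lemma}\label{lem:distinct}
$\E\Xi\le C(A,T)\sqrt p\,\nu$, where $C(A,T)$ depends only on $A$ and $T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:distinct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $T$ and $p_1$ from Lemma~\ref{lem:same} with $\epsilon=\theta/100$. For $p\le\min(p_1,1/2)$, Lemma~\ref{lem:avg}, inequality \eqref{eq:split}, and the last three lemmas give
\[
\E\Gamma\le10T^2+\Big(\frac{144T^2}A+16\epsilon+16\cdot872\,C(A,T)\sqrt p\Big)\E\Lambda.
\]
Choose $A$ large and then $q_0$ close to $1$, so that the bracket is at most $\theta/2$ for all $q\ge q_0$. Then \eqref{eq:master} gives $\E S/N^2\ge N-12T^2$.
\end{proof}

\section{Conclusion and future work}\label{sec:con}
On the complete graph with one safe node, non-reversible chains keep a constant-factor advantage for all failure probabilities below $9/17$. Under independent failures of sufficiently high probability, the advantage disappears for every local rule, although Hamiltonian cycles are still present.

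We have not determined $q_c$. The proof of Theorem~\ref{thm:all} yields a $q_0$ extremely close to $1$, and the explicit value $3/4$ is proved only for diffuse chains under \eqref{eq:Q}. We do not claim that $9/17$ or $3/4$ is optimal. Theorem~\ref{thm:all} also remains open in model \textbf{(C)}, where two-edge cycles are no longer rare and the proof of Lemma~\ref{lem:distinct} does not apply.

\appendix

\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}
Implied constants may depend on $q$ and on the order of a moment, but not on $k$, $j$, or $N$. The sequence $w$ is decreasing, and
\[
k^{-2}s^{-4}\le w_s=O(1/k),\qquad\sum_s sw_s\sim\frac k3,\qquad\sum_s w_s^2\sim\frac4{3k},\qquad t_s\le s^{-3}\ \ (s>k).
\]
We first work on the half-line $\{0,1,2,\dots\}$. There, $Q^\infty_{0s}=w_s$ and, for $i\ge1$,
\[
Q^\infty_{i,i+s}=w_s\xi_{i,i+s}/\sigma_i,\qquad\sigma_i=\sum_sw_s\xi_{i,i+s}.
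\]
Let $r_j^\infty$ be the probability, given $\xi$, that this walk visits $j$ when started at $0$.

\emph{Step 1: one row.} By Hoeffding's inequality, $\Prob(\sigma_i<p/2)\le e^{-\Omega(k)}$. Also $\sigma_i\ge k^{-2}s_*^{-4}$, where the first surviving step length $s_*$ is geometric. Hence $\|1/\sigma_i\|_m=O(1)$ for every $m$. By \eqref{eq:burk} and H\"older's inequality, $\|\sigma_i-p\|_m$ and $\|1/\sigma_i-1/p\|_m$ are $O(k^{-1/2})$.

The identity $1/x=1/p-(x-p)/p^2+(x-p)^2/(p^2x)$ now gives $\E[1/\sigma_i]=1/p+O(1/k)$. Forcing one edge to survive changes $\sigma_i$ by $O(1/k)$. Therefore, uniformly in $s$,
\[
\bar w_s:=\E Q^\infty_{i,i+s}=w_s(1+O(1/k)).
\]
We take $\mu=\sum_ss\bar w_s$.

\emph{Step 2: the renewal sequence.} Let $u_0=1$, $u_n=0$ for $n<0$, and $u_n=\sum_s\bar w_su_{n-s}$ for $n\ge1$. Then $u_n\in[0,1]$ and $u_n\to1/\mu$. For $n,s\ge1$, put $f_{ns}=u_{n-s}-u_n$. We have $\sum_s\bar w_sf_{ns}=0$ and $\sum_s\bar w_sf_{ns}^2=\sum_s\bar w_su_{n-s}^2-u_n^2$. The partial sums over $n$ of the last expression are at most $u_0^2$, so $\sum_{n,s}\bar w_sf_{ns}^2\le1$.

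From $u_n\le O(1/k)\sum_{i<n}u_i$ we get $u_n=O(1/k)$ for $1\le n\le k$. The terms with $n=s$ thus contribute $\sum_s\bar w_s(1-u_s)^2=1-o(1)$, and all other terms contribute $o(1)$. Consequently,
\begin{equation}\label{eq:wf}
\sum_{n,s}w_s^2f_{ns}^2\le\sum_sw_s^2+o(1/k).
\end{equation}

For $i\ge1$, let $\Delta_{i,n}=\sum_sQ^\infty_{i,i+s}f_{ns}$. This variable is centered, its law does not depend on $i$, and
\[
\sigma_i\Delta_{i,n}=\sum_sw_s(\xi_{i,i+s}-p)f_{ns}+p\sum_s(w_s-\bar w_s)f_{ns}.
\]
By Cauchy--Schwarz, the squares of the last term sum over $n$ to $O(k^{-2})$. The first term has variance $pq\sum_sw_s^2f_{ns}^2$, and its higher moments are bounded by \eqref{eq:burk}. Step 1, H\"older's inequality, and \eqref{eq:wf} give
\begin{equation}\label{eq:Delta}
\sum_n\|\Delta_{1,n}\|_2^2\le\frac{4\rho}{3k}+o(1/k),\qquad\sum_n\|\Delta_{1,n}\|_m^2=O(1/k).
\end{equation}

\emph{Step 3: positive moments.} Revealing the rows in order gives the martingale decomposition
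\[
r_j^\infty-\E r_j^\infty=\sum_{1\le i<j}r_i^\infty\Delta_{i,j-i},
\]
in which $r_i^\infty$ is independent of row $i$. Moreover, $\E r_j^\infty=\sum_sw_su_{j-s}\to1/\mu$. Put $x_j=\mu r_j^\infty$ and $e_m=\limsup_j\|x_j-1\|_m$, which is finite. By \eqref{eq:burk} and dominated convergence,
\[
e_m^2\le\beta_m(1+e_m)^2\sum_n\|\Delta_{1,n}\|_m^2.
\]
With \eqref{eq:Delta}, this yields $e_m=O(k^{-1/2})$ and $e_2^2\le4\rho/(3k)+o(1/k)$.

\emph{Step 4: negative moments.} The following argument applies to both $r_j$ and $r_j^\infty$, because the denominator in row $i\ge1$ of the finite chain lies in $[\sigma_i,1]$. Let $n\ge k$. If $j\le2n$, then $r_j\ge w_{2n}$. Otherwise, the sweep misses the window $[j-2n,j-n)$ with probability at most
\[
X=\sum_{0\le i<j-2n}t_{j-n-i}/\sigma_i,\qquad\sigma_0:=1.
\]
Minkowski's inequality gives $\|X\|_m=O(n^{-2})$ for every $m$.

Except with probability $n(1-p^2)^n$, every node of the window has a surviving two-edge path to $j$ through $[j-n,j)$. If this holds and $X\le1/2$, then $r_j\ge w_{2n}^2/2\ge n^{-12}/512$. Thus, for every $a$ and all $n\ge k$,
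\[
\Prob(r_j<n^{-12}/512)=O(n^{-a}).
\]
It follows that $\E r_j^{-m}=O(k^{12m})$, uniformly in $j$ and $N$.

\emph{Step 5: conclusion.} By Step 3, $\limsup_j\Prob(x_j<1/2)$ decays faster than every power of $k$. Step 4 and Cauchy--Schwarz then give $\limsup_j\|1/x_j\|_m=O(1)$. Put
\[
y_j=(x_j-1)^2/x_j=(x_j-1)^2-(x_j-1)^3/x_j.
\]
By H\"older's inequality, $\limsup_j\E y_j\le4\rho/(3k)+o(1/k)$ and $\limsup_j\E y_j^2=O(k^{-2})$.

Finally, fix $k$. The denominator in row $i\geq1$ of the finite chain lies in $[\sigma_i,\sigma_i+t_{N-i}]$. Comparing path weights gives, for $j\ge1$,
\[
0\le r_j^\infty-(1-t_N)r_j\le\sum_{1\le i<j}t_{N-i}/\sigma_i.
\]
The mean of the right-hand side tends to zero as $N-j\to\infty$. By Step 4, the terms of $y$ have uniformly bounded moments, and the $j$th term differs from $y_j$ by $o(1)$ in $L^2$ as $N-j\to\infty$. Averaging over $j$, with Jensen's inequality for $y^2$, proves the lemma. \qed

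\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
Both kernels of $L$ are spanned by $\bar1$, so $LL^\dagger=L^\dagger L=I-\bar1\bar1^\top/N$. The rank statement follows from $(I-\hat Q)Z=D^{-1/2}LL^\dagger D^{1/2}$.

Let $e_j$ be the $j$th unit vector. First-step analysis gives $LM_{\cdot j}=d-Ne_j$, and hence $M_{ij}=(e_i-e_j)^\top L^\dagger(d-Ne_j)$. Therefore
\begin{equation}\label{eq:gram}
M_{ij}+M_{ji}=N(e_i-e_j)^\top L^\dagger(e_i-e_j).
\end{equation}
Summing over pairs, $S=N^2\tr L^\dagger=N^2\sum_jZ_{jj}/d_j$.

Since $\|\hat Q\|\le1$, we have $f^\top(I-\hat Q)f\ge\frac12\|(I-\hat Q)f\|^2$ for all $f$. Taking $f=D^{1/2}L^\dagger x$ gives
\[
x^\top L^\dagger x\ge\tfrac12\|D^{-1/2}LL^\dagger x\|^2\ge0.
\]
For $x=e_j$, this shows that $Z_{jj}\ge\frac12(1-1/N)^2\ge0.49$.

Thus $g_j=(1-Z_{jj})_+\le0.51$, and $g_j/d_j\le1.19g_j+0.51(1/d_j-1.19)_+$. This proves \eqref{eq:master}. Finally, for $\tau=1/d\ge1.19$,
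\[
\chi(d)=0.49\tau+1/\tau-1.3931\ge1.4-1.3931>0.
\]
The ratio of $\chi(d)$ to $(d-1)^2/d$ tends to $0.49$ as $\tau\to\infty$, and the two functions agree for $\tau\le1.19$. So $\theta$ exists. \qed

\subsection{Proof of Lemma~\ref{lem:cubic}}\label{app:cubic}
We first show that
\begin{equation}\label{eq:scalar}
\mathrm{Re}\,\frac1{1-\lambda}\ge\mathrm{Re}(1+\lambda+\lambda^2)-\tfrac52|\lambda|^3\qquad(|\lambda|\le1,\ \lambda\ne1).
\end{equation}
This says that $\mathrm{Re}[\lambda^3/(1-\lambda)]\ge-\frac52|\lambda|^3$, which is clear if $|1-\lambda|\ge2/5$. Otherwise, $\lambda=re^{\mathrm i\alpha}$ with $|\alpha|<\pi/6$, and we need
\[
f(r):=\cos3\alpha-r\cos2\alpha+\tfrac52(1-2r\cos\alpha+r^2)\ge0.
\]
This follows from the identities
\[
f(1)=2(1-\cos\alpha)(2-\cos\alpha-\cos2\alpha),\qquad f(r)=rf(1)+(1-r)\cos3\alpha+\tfrac52(1-r)^2.
\]

Let $F=\{j:Z_{jj}<1\}$, which we may assume is nonempty. Let $Q^F$ be the chain observed only at its visits to $F$. Its stationary distribution is $\pi_j/\pi(F)$. By \eqref{eq:commute}, its commute times are those of $Q$ multiplied by $\pi(F)$.

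The symmetric part of $L^\dagger$ is the Gram matrix of some vectors $x_j$. By \eqref{eq:gram} and \eqref{eq:eigen},
\[
\sum_{j\in F}Z_{jj}=\sum_{j\in F}d_j\|x_j\|^2\ge\frac{\sum_{i,j\in F,\,i<j}d_id_j\|x_i-x_j\|^2}{\sum_{j\in F}d_j}=\sum_{\lambda\ne1}\frac1{1-\lambda},
\]
where $\lambda$ runs over the eigenvalues of $Q^F$. The right-hand side of \eqref{eq:scalar} equals $1/2$ at $\lambda=1$, and $Q^F$ and its square have non-negative traces. Hence $\Gamma\le\frac12+\frac52\sum_\lambda|\lambda|^3$.

The matrix $Q^F$ is similar to
\[
X=\hat Q_{FF}+\hat Q_{FF^c}(I-\hat Q_{F^cF^c})^{-1}\hat Q_{F^cF}.
\]
By Weyl's inequality, it remains to show that $s_k(X)\le s_k:=s_k(\hat Q)$. For $u\in\mathbb R^F$, let $v=(I-\hat Q_{F^cF^c})^{-1}\hat Q_{F^cF}u$, so that $\hat Q(u,v)=(Xu,v)$. For all $u$ in a subspace of codimension at most $k-1$, the vector $(u,v)$ is orthogonal to the top $k-1$ right singular vectors of $\hat Q$. For these $u$,
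\[
\|Xu\|^2+\|v\|^2\le s_k^2(\|u\|^2+\|v\|^2).
\]
As $s_k\le1$, we get $\|Xu\|\le s_k\|u\|$. The min-max principle completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
Put
\[
Y=\frac1T\sum_{m=1}^T\hat Q^m,\qquad U=\sum_{m=0}^{T-1}\Big(1-\frac mT\Big)\hat Q^m,\qquad R=Z-(I+Y)U.
\]
Then $U(I-\hat Q)=I-Y$, $\|Y\|\le1$, and $\|U\|\le T$. Since $\hat Q$ is entrywise non-negative, the diagonal entries of $(I+Y)U$ are at least $1$. So $\Gamma\le\sum_j(-R_{jj})_+$. This is at most the absolute sum of the negative eigenvalues of $R^s=(R+R^\top)/2$. By Lemma~\ref{lem:dec}, all eigenvalues of $R^s$ are at least $-2T$, and $(I-Y)R-Y^2U$ has rank at most one.

Let $Y_B=\frac1T\sum_{m=1}^T\hat Q_B^m$. From
\[
\hat Q^m-\hat Q_B^m=\sum_{a=0}^{m-1}\hat Q^a(\hat Q-\hat Q_B)\hat Q_B^{m-1-a},
\]
we see that $Y-Y_B$ has rank at most $2T|B|$. Let $Y_0$ be the part of the singular value decomposition of $Y_B$ with singular values at most $1/2$. Then $Y_1=Y-Y_0$ has rank
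\[
r\le2T|B|+4(\|Y_B\|_F^2-\|Y_0\|_F^2).
\]

Up to a matrix of rank at most one,
\[
(I-Y_0)R=Y_0^2U+Y_1(YU+R)+Y_0Y_1U.
\]
Hence $R$ agrees with $R_0=(I-Y_0)^{-1}Y_0^2U$ on a subspace of codimension at most $2r+1$. The singular values of $R_0$ sum to at most $2T\|Y_0\|_F^2$.

By the min-max principle, the $(k+2r+1)$th smallest eigenvalue of $R^s$ is at least the $k$th smallest eigenvalue of $(R_0+R_0^\top)/2$. Therefore
\[
\Gamma\le2T(2r+1)+2T\|Y_0\|_F^2\le8T^2|B|+2T+16T\|Y_B\|_F^2.
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:diff}}\label{app:diff}
Implied constants depend only on $q$. Put $\eta=\delta^{1/5}$ and
\[
W_{ij}=K_{ij}(\xi_{ij}/p-1),\qquad\omega_i=\sum_jW_{ij},\qquad v_i=\sum_jK_{ij}^2,\qquad u_j=\sum_iK_{ij}^2.
\]
On risky edges, $Q_{ij}=(K+W)_{ij}/(1+\omega_i)$. The entries of $K$ are at most $\delta$ and its row sums are at most $1$, so $v_i\le\delta$. In both models, the entries of $W$ within one row, or within one column, are independent and centered, with variances $\rho K_{ij}^2$. Thus $\E\omega_i^4=O(\delta v_i)$, and
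\begin{equation}\label{eq:omega}
\Prob(|\omega_i|>\eta)=O(\eta v_i).
\end{equation}

On a risky edge, write $Q_{ij}=a_{ij}\xi_{ij}$, where $a_{ij}$ is the value of $Q_{ij}$ when the edge survives. In both models, $a_{ij}$ is independent of $(\xi_{lj})_l$. By Jensen's inequality,
\begin{equation}\label{eq:a}
\E a_{ij}\ge\frac{P_{ij}}{\bar\sigma_i+\delta}\ge(1-\delta/p)\frac{K_{ij}}p.
\end{equation}
Call column $j$ \emph{crowded} if $\sum_iK_{ij}>5$. For $\delta\le p/5$, such a column has $\E c_j\ge\frac45\sum_iK_{ij}>4$. By Lemma~\ref{lem:col},
\begin{equation}\label{eq:crowd}
\sum_{j\text{ crowded}}u_j\le20\delta\,\E\Lambda=\mathrm{negl}.
\end{equation}
Every other column has $u_j\le5\delta$.

\emph{Proof of (a).} Let $\psi_j=\sum_iW_{ij}$. For crowded $j$, put $\phi_j=0$. Otherwise, obtain $\phi_j$ by clipping $\psi_j$ to $[-\eta,\eta]$ and subtracting the mean. Then $\phi_0=0$ and $|\phi_j|\le2\eta$. In an uncrowded column,
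\[
\E(\psi_j-\phi_j)^2\le\eta^{-2}\E\psi_j^4=O(\eta^3u_j).
\]
With \eqref{eq:crowd}, both $\E\|\phi\|^2$ and $\E\sum_j\psi_j\phi_j$ therefore equal $\rho\kappa+\mathrm{negl}$.

Each $\phi_j$ is a centered, non-decreasing function of $(\xi_{lj})_l$, so $\E[\xi_{ij}\phi_j]\ge0$. The depot row of $Q$ is deterministic. Hence \eqref{eq:a} gives
\begin{equation}\label{eq:corr}
\E\sum_j(c_j-1)\phi_j\ge(1-\delta/p)\,\E\sum_j\psi_j\phi_j=\rho\kappa-\mathrm{negl}.
\end{equation}

Next we bound $Q\phi$. For $i\ne0$, we have $(Q\phi)_i=G_i/(p(1+\omega_i))$, where $G_i=\sum_jK_{ij}\xi_{ij}\phi_j$. Flipping $\xi_{lj}$ changes $\phi_j$ by at most $K_{lj}/p$. In particular, $0\le\E G_i\le v_i$.

Flipping $\xi_{ij}$ changes $G_i$ by at most $2\eta K_{ij}$. For $l\ne i$, flipping $\xi_{lj}$ changes it by at most $K_{ij}K_{lj}/p$, and not at all if $j$ is crowded. In model \textbf{(C)}, one independent variable makes two such flips. In both models, the Efron--Stein inequality gives $\E G_i^2=O((\eta^2+\delta)v_i)$. Since $|(Q\phi)_i|\le2\eta$ for every $i$, \eqref{eq:omega} yields $\E\|Q\phi\|^2=\mathrm{negl}$.

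Thus $y=\phi-Q\phi$ satisfies $\E\|y\|^2\le\rho\kappa+\mathrm{negl}$ and $|y_j|\le4\eta$. For small $\eta$,
\[
\chi(d_j)\ge2(d_j-1)y_j-(1+\sqrt\eta)y_j^2.
\]
Indeed, if $|d_j-1|\le\sqrt\eta$, this follows from $2(d_j-1)y_j\le(d_j-1)^2/d_j+d_jy_j^2$. Otherwise, $\chi(d_j)\ge\frac12\theta\sqrt\eta\,|d_j-1|\ge8\eta|d_j-1|$.

Stationarity gives $\sum_jd_jy_j=0$, so $\sum_j(d_j-1)y_j=\sum_j(c_j-1)\phi_j$. Summing over $j$ and using \eqref{eq:corr} proves (a).

\emph{Proof of (b).} Obtain $X$ from $\hat Q$ by zeroing the depot row, the depot column, and the rows with $|\omega_i|>\eta$. By \eqref{eq:omega}, the expected rank of $\hat Q-X$ is negligible. Since $\|\hat Q\|\le1$,
\[
\sum_ks_k(\hat Q)^3\le\mathrm{rank}(\hat Q-X)+\sum_ks_k(X)^3.
\]
It thus suffices to bound the last sum. Note that $\|X\|\le1$, and that $Q_{ij}=O(\delta)$ on the remaining entries.

Let $F=\{j:|d_j-1|>\eta\}$. We have $\hat Q_{ij}^2=Q_{ij}\cdot d_iQ_{ij}/d_j$ and $\sum_id_iQ_{ij}/d_j=1$. So the squared entries of $X$ with a row or column index in $F$ sum to at most
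\[
O(\delta)\sum_{j\in F}(1+d_j)=O(\delta\eta^{-2})\Lambda.
\]
Each other remaining entry equals $(1+O(\eta))(K+W)_{ij}$, and $\E\|K+W\|_F^2=\kappa/p$.

Let $W'$ be $W$ with the crowded columns zeroed. By the last paragraph and \eqref{eq:crowd}, there are random diagonal $0$--$1$ matrices $J_1,J_2$ with
\[
\E\|X-J_1(K+W')J_2\|_F^2=\mathrm{negl}.
\]

The upper and lower triangular parts of $W'$ each have independent centered entries. For either part $H$, expanding the trace gives
\[
\E\tr(HH^\top)^2\le\sum_{i,j}\E W_{ij}^4+\rho^2\sum_iv_i^2+\rho^2\sum_{j\text{ uncrowded}}u_j^2=O(\delta\kappa).
\]
By the triangle inequality for the Schatten $4$-norm, $\E\sum_ks_k(W')^4=O(\delta\kappa)$. The part of $W'$ with singular values above $\eta$ therefore has expected squared Frobenius norm $O(\eta^3\kappa)$.

It follows that $X=X_0+X_1$, where $\|X_0\|\le\eta$ and $\E\|X_1\|_F^2\le\kappa+\mathrm{negl}$. For $s\in[0,1]$, we have $s^3\le(s-\eta)_+^2+2\eta s^2$. By Mirsky's inequality,
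\[
\sum_ks_k(X)^3\le\|X_1\|_F^2+2\eta\|X\|_F^2.
\]
As $\E\|X\|_F^2=O(\kappa)+\mathrm{negl}$, this proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:same}}\label{app:same}
Call a risky edge $(i,j)$ \emph{heavy} if $Q_{ij}>1/2$, and in that case write $g(i)=j$. Then $g$ is a partial map with independent values. Put
\[
f_{ij}=\Prob(g(i)=j)\le p,\qquad h_i=\sum_jf_{ij}\le1,\qquad h=\sum_ih_i\le4\nu.
\]

\emph{Step 1: heavy paths merge.} Let $\mathcal I_m$ be the set of last nodes of simple heavy paths with $m$ edges. These sets are decreasing, $\E|\mathcal I_1|\le h$, and the event $i\in\mathcal I_m$ does not depend on $g(i)$. We claim that, for every integer $a\ge1$,
\begin{equation}\label{eq:coal}
\E|\mathcal I_{a+2}|\le h\sqrt{4/a+5a^2p}.
\end{equation}
Choose $m\in[1,a]$ with $\E(|\mathcal I_m|-|\mathcal I_{m+1}|)\le h/a$. Since $\mathcal I_{m+1}\subseteq g(\mathcal I_m)$, the expected number of nodes of $\mathcal I_m$ that share their image with another node of $\mathcal I_m$ is at most $2h/a$.

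Let a superscript $-i$ indicate that the heavy edge leaving $i$, if any, is deleted. If $i\in\mathcal I_m$ and $g(i)\in\mathcal I_{m+1}^{-i}$, then $i$ shares its image in this way. By independence,
\[
\sum_{i,j}f_{ij}\Prob(i\in\mathcal I_m,\ j\in\mathcal I_{m+1}^{-i})\le2h/a.
\]
Deleting one edge removes at most $m+1$ nodes from $\mathcal I_{m+1}$. So $\lambda_j=\sum_{i\in\mathcal I_m}f_{ij}$ satisfies
\begin{equation}\label{eq:lam}
\sum_j\E[\lambda_j\mathbf 1(j\in\mathcal I_{m+1})]\le2h/a+(m+1)ph.
\end{equation}

Similarly, $0\le\lambda_j-\lambda_j^{-u}\le mp$ for every $u$. Each membership in $\mathcal I_m$ is certified by $m$ edges, so $\sum_u(\lambda_j-\lambda_j^{-u})\le m\lambda_j$. The Efron--Stein inequality gives $\Var\,\lambda_j\le m^2p\,\E\lambda_j$.

Let $y_j=\Prob(j\in\mathcal I_{m+1})$. A union bound gives $y_j\le\E\lambda_j$. Hence
\[
\E[\lambda_j\mathbf 1(j\in\mathcal I_{m+1})]\ge y_j\E\lambda_j-\sqrt{m^2p\,y_j\E\lambda_j}\ge\tfrac12(y_j^2-m^2p).
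\]
Multiply by $h_j\le1$, sum over $j$, and use \eqref{eq:lam}. This gives $\sum_jh_jy_j^2\le(4/a+5a^2p)h$. Since $\E|\mathcal I_{a+2}|\le\E|\mathcal I_{m+2}|\le\sum_jh_jy_j$, Cauchy--Schwarz proves \eqref{eq:coal}.

Put $l=a+2$, and let $\mathcal J$ be the set of last nodes of all heavy walks of length $l$. A node of $\mathcal J\setminus\mathcal I_l$ lies on a heavy cycle of length at most $l$. Exposing the edges from $i$ in order shows that $i$ lies on such a cycle with probability at most $lph_i$. Thus $\E|\mathcal J|\le\E|\mathcal I_l|+lph$.

\emph{Step 2: decay of $n_m$.} Let $Q^*_{ji}=d_iQ_{ij}/d_j$ be the time reversal of $Q$. The matrix with entries $\hat Q_{ij}^2=Q_{ij}Q^*_{ji}$ has row and column sums at most $1$, so $n_m$ is non-increasing. There are at most $2\Lambda$ nodes with $d_j\notin[1/2,2]$. Separating the rows with $d_i>2$ and the columns with $d_j<1/2$ gives $\E n_1\le4\nu+2\E\Lambda$.

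Split a walk of length $bl+1$ into $b$ blocks of length $l$ and a final edge. If no block consists entirely of heavy edges, the product of $Q$ over the blocks is at most $2^{-b}$. Summing the factors $Q^*$ backwards, such walks contribute at most $2^{-b}n_1$.

Otherwise, some block ends in $\mathcal J$. The walks with a given node at a given position contribute at most $1$. Hence
\[
\E n_{bl+1}\le2^{-b}\E n_1+bh\big(\sqrt{4/a+5a^2p}+lp\big).
\]

By Lemma~\ref{lem:nu}, both $h$ and $\E n_1$ are at most $3490\,\E\Lambda$. Choose $b$, then $a$, and then $p_1$, so that the right-hand side is at most $\frac\epsilon2\E\Lambda$. Finally, choose $T\ge6980\,bl/\epsilon$. Then the first $bl$ terms of the average also contribute at most $\frac\epsilon2\E\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:distinct}}\label{app:distinct}
Let $J=\{j\ne0:\E c_j\le A\}$. This set is deterministic and contains $V\setminus B$. We define two sums over paths inside $J$, all with at least one and at most $T$ edges.
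\begin{itemize}
\item $\Xi_1$ is the sum of $Q(\alpha)$ over simple cycles $\alpha$ with a marked first node.
\item $\Xi_2$ is the sum of $Q(\alpha)Q(\alpha')$ over pairs of distinct, internally disjoint simple paths with the same first node and the same last node.
\end{itemize}

Consider a pair $(\gamma,\gamma')$ counted in $\Xi$. Its weight is at most $A^2Q(\gamma)Q(\gamma')$. If either walk repeats a node, it has a segment that is a simple cycle. Otherwise, let $u$ be the last node of their common initial segment, and let $v$ be the next node of $\gamma$ that lies on $\gamma'$. The two segments from $u$ to $v$ form a pair counted in $\Xi_2$.

We now sum out the remaining segments. The walks leaving a given node have total $Q$-weight at most $1$ for each length. The walks entering a given $u\notin B$ from outside $B$ have, for each length $t$, total weight at most
\[
A\sum_id_i(Q^t)_{iu}=Ad_u\le A^2.
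\]
Therefore $\Xi\le2A^4T^3\,\Xi_1+A^6T^4\,\Xi_2$.

Let $\bar Q=\E Q_{JJ}$. Its row sums are at most $1$ and its column sums are at most $A$, so $\|\bar Q\|\le\sqrt A$. By \eqref{eq:cs}, $\|\bar Q\|_F^2\le p\nu$. A simple cycle has length at least $2$ and uses each row at most once. By independence of the rows,
\[
\E\Xi_1\le\sum_{m=2}^T\tr\bar Q^m\le TA^Tp\nu.
\]

A pair counted in $\Xi_2$ uses only its initial row twice, and one of its two paths has length at least $2$. By independence and Cauchy--Schwarz,
\[
\E\Xi_2\le2\sum_{a=1}^T\sum_{b=2}^T\big(\E\|Q_{JJ}\bar Q^{a-1}\|_F^2\big)^{1/2}\big(\E\|Q_{JJ}\bar Q^{b-1}\|_F^2\big)^{1/2}.
\]
The first expectation is at most $A^T\nu$. For deterministic $X$, Jensen's inequality in each row gives
\[
\E\|Q_{JJ}X\|_F^2\le\sum_{i,j}\bar Q_{ij}\|X_{j\cdot}\|^2\le A\|X\|_F^2.
\]
So the second expectation is at most $A^Tp\nu$, and $\E\Xi_2\le2T^2A^T\sqrt p\,\nu$. \qed

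\end{document}
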